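\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loss}{\mathcal{L}}

\title{Epoch-wise Descent in Deep Linear Neural Networks:\\ Three Layers for Any Shape, Six for Any Timing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear regression and in decoupled two-layer linear networks, epoch-wise double descent has been explained by spectral properties of the training data. We show that depth is a cause in its own right, and find the depths at which the data cease to constrain the course of learning. Fix any regression data set with a scalar output and an invertible input covariance in dimension at least two. Train a fully connected linear network on it by gradient flow, with one learning rate for all weights. With three layers, every continuous path of predictors along which the training loss does not increase is followed from a suitable initialisation, to any accuracy and up to a change of time. With six layers, no change of time is needed. Both depths are optimal for every such data set. In particular, three layers allow arbitrarily many descents of a fixed height, even with two whitened inputs. For two layers, we bound the number of such descents in terms of the data and the initial loss, whatever the width and the initial weights.
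\end{abstract}

\section{Introduction}

The generalisation error of a model can fall, rise and fall again during training. This is epoch-wise double descent \citep{nakkiran}, and it means that stopping at the first minimum may miss a better one. Theory has mostly traced it to the data. In linear regression, directions with different input variances are learned at different speeds, and their error curves are superposed \citep{heckel,pezeshki,bodin}.

\citet{olmin} carried this explanation over to two-layer linear networks with decoupled weights. They found a second factor, the singular values of the input-output covariance matrix. They then asked whether deep models have further factors, what happens when the weights are coupled, and whether the training loss can signal double descent.

These questions are parts of a single one: \emph{for given data and a given depth, which learning trajectories are possible?} One restriction is obvious, since gradient flow cannot increase the training loss. For linear networks with a scalar output, we determine the depths at which it is the only restriction.
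\begin{itemize}
\item With two layers, the squared displacement of the predictor is at most a constant times the decrease in training loss. This limits the number of large descents.
\item With three layers, every path with non-increasing training loss can be followed, up to a change of time.
\item With six layers, every such path can be followed in real time. With five layers, this is false.
\end{itemize}
The data are fixed in advance and are not designed. With a scalar output and whitened inputs, there is one singular value and all input variances are equal. Neither of the known factors is then present.

Much of the theory of linear networks uses decoupled or balanced initialisations \citep{saxe,bah}. Unbalanced initialisations have been studied through exact solutions \citep{tarmoun,kunin} and convergence rates \citep{min,mamun}. \citet{zhang} use the fact that two-layer dynamics close on a covariance matrix whose size does not depend on the width. Random initialisations of deeper networks are treated by \citet{chizat} and \citet{bordelon}, and \citet{gusev} prove that accuracy can be non-monotone at vanishing initialisation. These works describe particular regimes or bound the training loss. Our subject is the set of all trajectories.

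Closest in spirit is \citet{chen}, who obtain arbitrary patterns of \emph{model-wise} descents by designing the data distribution. It is also known that a flow with a strict Lyapunov function is a gradient flow for some metric \citep{barta}, and that mirror flows are gradient flows of suitably designed parametrisations \citep{li}. Here the data, the metric, the parametrisation and the depth are all given. We choose only the widths, the initial weights and the learning rate.

\section{Preliminaries}

Let $X\in\R^{n\times d}$ and $Y\in\R^n$ be the training data, with $d\ge2$. Assume that $\Lambda=n^{-1}X^\top X$ is invertible, with condition number $\kappa$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|z\|_\Lambda^2=z^\top\Lambda z$. The training loss of a predictor $\beta\in\R^d$ is
\[
\loss(\beta)=\frac1{2n}|Y-X\beta|^2=\loss(\beta^*)+\frac12\|\beta-\beta^*\|_\Lambda^2 ,
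\]
where $\beta^*$ is the least-squares solution. Put $r=r(\beta)=-\nabla\loss(\beta)$.

A linear network with $L$ layers has predictor $\beta^\top=W_L\cdots W_1$. Define
\[
u_\ell=W_\ell\cdots W_1r,\qquad v_\ell=(W_L\cdots W_{\ell+1})^\top ,
\]
with $u_0=r$ and $v_L=1$. Gradient flow with learning rate $\eta>0$ is
\begin{equation}\label{eq:flow}
\dot W_\ell=\eta\,v_\ell u_{\ell-1}^\top,\qquad \ell=1,\dots,L .
\end{equation}
We abbreviate $\loss(\beta(t))$ to $\loss(t)$, and $r(\beta(t))$ to $r(t)$.

As in \citet{olmin}, test data follow a linear model with true weights $\bar\beta$, independent centred noise and centred inputs with covariance $\bar\Lambda\succ0$. The generalisation error is
\[
\loss_{\mathcal G}(\beta)=\tfrac12g(\beta)^2+\text{const.},\qquad g(\beta)=\|\beta-\bar\beta\|_{\bar\Lambda}.
\]

\section{Theory}

A continuous path $\gamma:[0,1]\to\R^d$ is \emph{admissible} if $\loss\circ\gamma$ is non-increasing. It is \emph{regular} if it is smooth and $r(\gamma)\cdot\dot\gamma>0$ throughout.

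We say that depth $L$ \emph{traces} $\gamma$ if, for every $\varepsilon>0$, there are a solution of \eqref{eq:flow} with $L$ layers and an increasing homeomorphism $\phi:[0,1]\to[0,T]$ such that
\[
|\beta(\phi(t))-\gamma(t)|\le\varepsilon\qquad\text{for all }t\in[0,1].
\]
The widths, the initialisation, $\eta$ and $T$ may depend on $\varepsilon$. Depth $L$ \emph{reproduces} $\gamma$ if one can always take $\phi(t)=t$. Thus tracing concerns the shape of a trajectory, and reproducing also concerns its timing. Only admissible paths can be traced, and both properties are preserved by uniform limits.

\begin{theorem}\label{thm:main}
For every data set as above:
\begin{enumerate}
\item[(i)] depth $L$ traces every admissible path if and only if $L\ge3$;
\item[(ii)] depth $L$ reproduces every admissible path if and only if $L\ge6$.
\end{enumerate}
\end{theorem}

If $\gamma$ ends at $\beta^*$, the predictor stays near $\beta^*$ at all later times, so the theorem covers complete training runs. It follows from the four propositions below. All proofs are in Appendix~\ref{app}.

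\subsection{A restriction on two-layer networks}

\begin{proposition}\label{prop:two}
Let $L\le2$. For every width and initialisation, and all $t_0<t_1$,
\[
\|\beta(t_1)-\beta(t_0)\|_\Lambda^2\le410\sqrt\kappa\,\big(\loss(t_0)-\loss(t_1)\big).
\]
\end{proposition}

No decoupling is assumed, and the constant does not depend on $d$. A two-layer predictor therefore cannot move far on a plateau of the training loss, however long that plateau lasts.

\subsection{Three layers allow every shape}

\begin{proposition}\label{prop:three}
Every depth $L\ge3$ traces every regular path. For a given path, width $O(\varepsilon^{-2})$ suffices for accuracy $\varepsilon$. This holds for any smooth loss on $\R^d$, $d\ge2$.
\end{proposition}

A middle layer with large weights gives each hidden unit its own effective learning rate. Consider a unit with zero outgoing weight and with incoming weights orthogonal to $r$. It is at a saddle point. If it is very fast, it can stay near that saddle while slower units learn, its incoming weights rotating with $r$. When it finally leaves, it moves the predictor a distance $h$ along a level set of the loss, while the loss falls by only order $h^2$. A still faster unit then takes over. Any path can be assembled from such steps.

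\subsection{Six layers allow every timing}

Each step of this construction is much faster than the previous one. The next result shows that some restriction on timing remains up to depth five.

\begin{proposition}\label{prop:five}
Suppose that some depth $L\le5$ reproduces $\gamma$. Assume that $\loss\circ\gamma$ is Lipschitz, that $\gamma\cdot r(\gamma)$ never vanishes, and that the vectors $r(\gamma(t))$ span $\R^d$. Then $\gamma$ is H\"older continuous with exponent $1/2$ on some interval.
\end{proposition}

\begin{proposition}\label{prop:six}
Every depth $L\ge6$ reproduces every regular path. For a given path, width $d+O(\varepsilon^{-1})$ suffices for accuracy $\varepsilon$. This holds for any smooth loss on $\R^d$.
\end{proposition}

The number six arises as follows. To move far at a steady rate of loss decrease, the network needs two layers in which the ratio $|u_{\ell-1}|/|v_\ell|$ changes by large factors, in opposite directions. The first two and the last two layers cannot do this, because the Gram matrices of $W_1$ and $W_L$ evolve by equations involving only the predictor. Five layers leave one free layer, and six leave two. In our construction, one free layer holds back the parts of the path still to come. The other prevents a return to the parts already visited.

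\subsection{Consequences for epoch-wise descent}

A run has \emph{$N$ descents of height $\varepsilon$} if there are times $s_1<t_1<\dots<s_N<t_N$ such that $g$ falls by at least $\varepsilon$ from $s_i$ to $t_i$, and rises by at least $\varepsilon$ from $t_i$ to $s_{i+1}$.

\begin{corollary}\label{cor:count}
Fix $E>0$ and consider runs with $\loss(0)-\loss(\beta^*)\le E$.
\begin{enumerate}
\item[(i)] If $L\le2$ and $\bar\Lambda\preceq m\Lambda$, a run has at most $410\,m\sqrt\kappa\,E/\varepsilon^2$ descents of height $\varepsilon$.
\item[(ii)] If $L\ge3$ and $\bar\beta\ne\beta^*$, there is an $\varepsilon>0$ such that, for every $N$, some run has $N$ descents of height $\varepsilon$.
\end{enumerate}
\end{corollary}

\citet{olmin} identify $\bar\Lambda$ with the sample covariance. In that setting we can list all possible pairs of training and generalisation curves.

\begin{corollary}\label{cor:curves}
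Let $\bar\Lambda=\Lambda$, $D=\|\beta^*-\bar\beta\|_\Lambda>0$ and $L\ge6$. A pair $(R,G)$ of continuous functions on $[0,1]$ is a uniform limit of pairs $\big(\|\beta(t)-\beta^*\|_\Lambda,\ g(\beta(t))\big)$ generated by \eqref{eq:flow} if and only if
\[
R\text{ is non-increasing}\qquad\text{and}\qquad |R-D|\le G\le R+D .
\]
For $L\ge3$, the same holds up to a change of time.
\end{corollary}

For example, take $d=2$ and $\Lambda=I$. The predictor can circle $\beta^*$ at radius $D$ any number of times before approaching it. On every lap, the excess generalisation error passes between nearly zero and nearly $2D^2$, which is four times its value at $\beta^*$.

\section{Discussion}

Depth and coupling together produce epoch-wise descents without any help from the spectrum of the data. A condition that excludes multiple descent in deep linear networks must therefore take the initialisation into account.

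\paragraph{The training loss as an indicator.}
With two layers, a large change in generalisation error requires a definite decrease in training loss. With three layers, it can happen on an arbitrarily flat plateau. With six layers, even the entire training curve implies nothing about the generalisation curve beyond the triangle inequality, up to arbitrarily small errors.

\paragraph{Typical initialisations.}
By continuity, each approximation persists on an open set of initial weights, and under gradient descent with small enough steps. These sets may be extremely small. The constructions use widely separated scales and follow unstable directions. They do not show that many descents are likely under a standard random initialisation. Propositions~\ref{prop:two} and~\ref{prop:five}, on the other hand, cover all initialisations.

\paragraph{Several outputs.}
Our thresholds are for scalar outputs. Lemma~\ref{lem:mask} below holds for any number of outputs, so one extra layer lets a chosen output follow a prescribed path while the others stay fixed. We have not determined the depths needed for general matrix-valued paths.

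\newpage
\appendix
\noindent{\Large\textbf{Supplementary material}}

\section{Theoretical derivations}\label{app}

Define the training speed $\sigma\ge0$ by
\begin{equation}\label{eq:speed}
\sigma^2=-\frac{d\loss}{dt}=\eta\sum_\ell|v_\ell|^2|u_{\ell-1}|^2=\eta^{-1}\sum_\ell|\dot W_\ell|^2 .
\end{equation}
Expanding the quadratic loss around $\beta(t)$ gives, for times $s,t$ in either order,
\begin{equation}\label{eq:basic}
\tfrac12\|\beta(t)-\beta(s)\|_\Lambda^2\le|\loss(s)-\loss(t)|+\big|r(t)\cdot(\beta(t)-\beta(s))\big| .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:two}}

Let $\delta=\loss(t_0)-\loss(t_1)$ and $E=\loss(t_0)-\loss(\beta^*)$. If $L=1$, each coordinate of $\beta-\beta^*$ in an eigenbasis of $\Lambda$ shrinks without changing sign. This gives the inequality with constant $2$.

Let $L=2$, and rescale time so that $\eta=1$. If $\delta=0$, the weights are constant. If $\delta>E/2$, the squared displacement is at most $8E<16\delta$. In the remaining case,
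\[
\rho\le|r|\le K\rho\quad\text{on }[t_0,t_1],\qquad \rho^2=\lambda_{\min}(\Lambda)E,\quad K=\sqrt{2\kappa}.
\]
Write $A=W_1$ and $c=W_2^\top$. Then $\beta=A^\top c$, $|Ar|\le\sigma$ and $|c|\le\sigma/\rho$.

Let $J\subseteq[t_0,t_1]$ be a closed interval, let $m$ minimise $\sigma$ on $J$, and put $S=\int_J\sigma$. The weights move by at most $S$ on $J$. Since $\int_J\sigma^2\le\delta$, we have $\sigma(m)S\le\delta$ and $S^2\le|J|\delta$. We claim that an endpoint $x$ of $J$ satisfies
\begin{equation}\label{eq:piece}
\|\beta(x)-\beta(m)\|_\Lambda^2\le8K\delta
\end{equation}
if either $|J|\le1/\rho$ or $\sigma(x)^2\le\rho\delta$. Let $\Delta$ denote the value at $x$ minus the value at $m$.

In the first case, use $\Delta\beta=\Delta A^\top c(m)+A(m)^\top\Delta c+\Delta A^\top\Delta c$. Paired with $r(m)$, the first two terms give the inner product of $(\Delta A,\Delta c)$ with $(\dot A(m),\dot c(m))$. Hence
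\[
|r(m)\cdot\Delta\beta|\le\sigma(m)S+K\rho S^2/2\le(1+K/2)\delta .
\]
In the second case, use $\Delta\beta=\Delta A^\top c(m)+A(x)^\top\Delta c$. This gives
\[
|r(x)\cdot\Delta\beta|\le K\sigma(m)S+\sigma(x)\frac{\sigma(x)+\sigma(m)}{\rho}\le(K+2)\delta .
\]
In both cases, \eqref{eq:piece} follows from \eqref{eq:basic}.

If $t_1-t_0\le2/\rho$, cut $[t_0,t_1]$ in half. Otherwise, cut it at a point of $[t_0,t_0+1/\rho]$ and at a point of $[t_1-1/\rho,t_1]$ where $\sigma^2\le\rho\delta$. Such points exist by averaging. There are at most three intervals, and \eqref{eq:piece} applies to both endpoints of each. The total squared displacement is at most $36\cdot8K\delta\le410\sqrt\kappa\,\delta$. \hfill$\square$

\subsection{Two lemmas}

It is well known that rescaling weights changes their effective learning rates; see e.g.\ \citet{kunin}. The first lemma uses this to train selected weights only. Its condition says that no hidden unit has trained weights on both sides.

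\begin{lemma}\label{lem:mask}
Let $L\ge2$. Suppose that entry $(i,j)$ of $W_\ell$ follows gradient flow at rate $\alpha_i^\ell\omega_j^\ell$, with non-negative factors satisfying $\omega^1\equiv1$, $\alpha^L\equiv1$ and
\[
\alpha_i^\ell\,\omega_i^{\ell+1}=0\qquad\text{for all }i\text{ and all }\ell<L .
\]
On a compact time interval, the resulting predictor is a uniform limit of predictors generated by \eqref{eq:flow}, with the same depth and widths.
\end{lemma}

\noindent\emph{Proof.}
Perturb the zero factors so that $\alpha_i^\ell\omega_i^{\ell+1}=\epsilon$ for every hidden unit. If both are zero, set both to $\sqrt\epsilon$. As $\epsilon\to0$ the rates converge, and hence so do the solutions.

For fixed $\epsilon$, write $W_\ell=\operatorname{diag}(\alpha^\ell)^{1/2}V_\ell\operatorname{diag}(\omega^\ell)^{1/2}$. Then $\beta^\top=\epsilon^{(L-1)/2}V_L\cdots V_1$, and all entries of the $V_\ell$ follow gradient flow at rate one. The matrices $\epsilon^{(L-1)/(2L)}V_\ell$ have product $\beta^\top$ and solve \eqref{eq:flow} with $\eta=\epsilon^{(L-1)/L}$. \hfill$\square$

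\medskip
Inserting an untrained identity layer between two layers preserves the condition. It is therefore enough to build such networks with $L=3$ and $L=6$.

The second lemma is the form in which we use Theorem 9.1 of \citet{fenichel}.

\begin{lemma}\label{lem:fen}
Let $F_\nu$ be a smooth family of vector fields on a manifold. Let $\mathcal S$ be a submanifold of zeros of $F_0$, at each point of which $DF_0$ has $\operatorname{codim}\mathcal S$ eigenvalues off the imaginary axis. Let $z:[0,T]\to\mathcal S$ solve the \emph{reduced equation}, whose vector field is the projection of $\partial_\nu F_\nu|_{\nu=0}$ onto the tangent space of $\mathcal S$ along the range of $DF_0$.
\begin{enumerate}
\item[(a)] There are solutions $z_\nu$ of $\dot z=F_\nu(z)/\nu$ that converge uniformly to $z$ as $\nu\downarrow0$.
\item[(b)] The local unstable manifolds of the points of $\mathcal S$ under $F_0$ depend smoothly on the point. Let $\mathcal O$ be an orbit of $F_0$ in the unstable manifold of $z(T)$, running from $z(T)$ to a point $q$. For every $\epsilon>0$ and all small $\nu$, some solution of $\dot z=F_\nu(z)/\nu$ starts within $\epsilon$ of $z(0)$, ends within $\epsilon$ of $q$, and stays within $\epsilon$ of $z([0,T])\cup\mathcal O$.
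\end{enumerate}
\end{lemma}

\noindent\emph{Proof.}
Near the compact set $z([0,T])$, Fenichel's theorem provides locally invariant manifolds $\mathcal S_\nu$ converging to $\mathcal S$. On them, $F_\nu/\nu$ converges in $C^1$ to the reduced field. This gives (a).

The theorem also provides an unstable fibre through each point of $\mathcal S_\nu$, which is $C^k$ in that point and in $\nu$ for any fixed $k$. At $\nu=0$, the fibres are the local unstable manifolds. In backward time, the distance between a fibre point and its base point is at most $C$ times its initial value, with $C$ independent of $\nu$.

For (b), take $q'\in\mathcal O$ close to $z(T)$, and points $q'_\nu\to q'$ on the fibres of $z_\nu(T)$. Their backward orbits stay within $C|q'-z(T)|+o(1)$ of $z$. Their forward orbits follow $\mathcal O$ from $q'$ to $q$, by continuous dependence in the time variable $t/\nu$. \hfill$\square$

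\subsection{Proof of Proposition~\ref{prop:three}}

Consider models of the form
\begin{equation}\label{eq:add}
\beta=\beta_0+\sum_jc_ja_j,\qquad \dot a_j=s_jc_j\,r,\qquad \dot c_j=s_j\,a_j\cdot r ,
\end{equation}
with $a_j\in\R^d$, $c_j\in\R$, rates $s_j>0$ and constant $\beta_0$. Lemma~\ref{lem:mask} applies to them with $L=3$. Indeed, let $W_1$ have rows $\beta_0,a_1,a_2,\dots$, let $W_2=I$ be untrained, and let $W_3=(1,c_1,c_2,\dots)$.

We add one unit at a time. As in saddle-to-saddle dynamics \citep{jacot}, each unit acts by leaving a saddle. Here its incoming weights are not small, and this lets us choose the direction of the step.

\paragraph{Adding a unit.}
Take a solution of \eqref{eq:add} on $[0,T]$, with parameters $\theta(t)$, with $r\ne0$ throughout, and ending at the predictor $b$. Choose a unit vector $\xi\perp r(b)$. Add a unit $(a,c)$ with rate $1/\nu$. The system becomes $\dot z=F_\nu(z)/\nu$, where
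\[
F_0(\theta,a,c)=(0,\ c\,r,\ a\cdot r),\qquad r=r(\beta(\theta)+ca).
\]
Where $r\neq0$, the set $\mathcal S=\{c=0,\ a\cdot r=0\}$ is a manifold of zeros of codimension two. The non-zero eigenvalues of $DF_0$ on it solve
\begin{equation}\label{eq:eig}
\lambda^2+\mu\lambda-|r|^2=0,\qquad \mu=a^\top\nabla^2\loss\,a .
\end{equation}
One is positive and one is negative, so Lemma~\ref{lem:fen} applies.

Vectors in the range of $DF_0$ have no $\theta$-component, and their $a$-component is parallel to $r$. In the reduced equation, $\theta$ therefore follows its old dynamics and $\dot a$ is parallel to $r$. Together with $a\cdot r=0$, this gives
\[
\dot a=-\frac{a\cdot\dot r}{|r|^2}\,r .
\]
This equation is linear, so it has a solution on $[0,T]$ with $a(T)=\xi$.

Let $\lambda$ be the positive root of \eqref{eq:eig} at time $T$. The unstable manifold there is a curve $a=\xi+c\,r(b)/\lambda+O(c^2)$. Along it, using $|r|^2/\lambda=\lambda+\mu$,
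\begin{equation}\label{eq:arc}
\beta=b+c\,\xi+O(c^2),\qquad
\loss(\beta)=\loss(b)-c^2\sqrt{|r(b)|^2+\mu^2/4}+O(c^3).
\end{equation}
This curve depends only on $(b,\xi)$, and does so smoothly. The estimates are thus uniform for $b$ in a compact neighbourhood of $\gamma$ on which $r\neq0$.

Fix a small $h>0$. By Lemma~\ref{lem:fen}(b), the enlarged model has a solution whose predictor stays arbitrarily near the union of the old trajectory and the arc $0\le c\le h$ of \eqref{eq:arc}. It starts arbitrarily near the old starting point and ends arbitrarily near the end of the arc.

\paragraph{Steering.}
Let $\chi(\beta)$ be the point of $\gamma$ with the same loss as $\beta$. If there is none, use the endpoint with the nearest loss. Since $\gamma$ is regular, $\chi(\beta)$ is a Lipschitz function of $\loss(\beta)$. Put $\delta(\beta)=|\beta-\chi(\beta)|$.

We maintain a trajectory that starts at distance less than $h$ from $\gamma(0)$, has $\delta<3h$ throughout, and has $\delta<2h$ at its endpoint $b$. Initially there are no units and $\beta_0=\gamma(0)$.

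Suppose that $\loss(\gamma(1))<\loss(b)\le\loss(\gamma(0))$. Since $b$ and $\chi(b)$ have equal loss, the component of $\chi(b)-b$ along $r(b)$ is $O(h^2)$. Let $\xi$ be the direction of the orthogonal component. If that component vanishes, take any unit $\xi\perp r(b)$, which is possible because $d\ge2$. By \eqref{eq:arc}, $\chi$ changes by $O(h^2)$ along the arc, so on the arc
\[
\delta(\beta)\le|\delta(b)-c|+O(h^2).
\]
For small $h$, this is below $3h$ throughout and below $2h$ at $c=h$. Adding the unit accurately enough preserves all three properties. It also lowers the final loss by at least a fixed multiple of $h^2$.

After $O(h^{-2})$ steps the final loss is at most $\loss(\gamma(1))$. Then $\chi(\beta(t))=\gamma(x(t))$, where $x$ is continuous and non-decreasing, $x(0)=O(h)$ and $x(T)=1$. Such an $x$ is within $O(h)$ of an increasing homeomorphism $[0,T]\to[0,1]$. Taking $\phi$ to be its inverse gives error $O(h)$. \hfill$\square$

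\subsection{Proof of Proposition~\ref{prop:five}}

Take solutions of \eqref{eq:flow}, with learning rates $\eta_i$, whose predictors converge uniformly to $\gamma$.

\paragraph{The outer layers.}
Equation \eqref{eq:flow} gives
\[
\frac d{dt}W_1^\top W_1=\eta(r\beta^\top+\beta r^\top),\qquad \frac d{dt}|W_L|^2=2\eta\,\beta\cdot r .
\]
Divide the first identity by $|W_1(0)|^2+\eta_i$ and pass to a subsequence. The normalised Gram matrices converge uniformly to
\[
Q(t)=Q_0+\eta_\infty\int_0^t(r\gamma^\top+\gamma r^\top)\succeq0,\qquad (Q_0,\eta_\infty)\ne(0,0),
\]
where now $r=r(\gamma)$.

We claim that $r^\top Qr>0$ on some interval. If $\eta_\infty=0$, this follows from the spanning assumption. Otherwise, suppose that $r(t)^\top Q(t)r(t)=0$ for some $t\in(0,1)$. The non-negative function $s\mapsto r(t)^\top Q(s)r(t)$ then has a minimum at $t$. Its derivative there is $2\eta_\infty|r|^2\,\gamma\cdot r\ne0$, a contradiction.

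In the same way, $|W_L|^2/(|W_L(0)|^2+\eta_i)$ converges uniformly along a subsequence. The limit is either a positive constant or a strictly monotone non-negative function. It is therefore positive on $(0,1)$.

Now $|u_1|^2=r^\top W_1^\top W_1r$ and $|v_{L-1}|=|W_L|$. Hence there are a compact interval $J$ and a constant $K\ge1$ such that, for all large $i$, each of
\begin{equation}\label{eq:four}
|u_0|,\quad|u_1|,\quad|v_{L-1}|,\quad|v_L|
\end{equation}
is positive and varies by a factor of at most $K$ on $J$.

\paragraph{A two-time estimate.}
For $s,t\in J$ in either order, telescoping the product of the layers gives
\[
r(t)\cdot(\beta(t)-\beta(s))=\sum_\ell v_\ell(s)^\top\big(W_\ell(t)-W_\ell(s)\big)u_{\ell-1}(t).
\]
Put $m_\ell(s,t)=\sqrt\eta\,|v_\ell(s)||u_{\ell-1}(t)|$ and $S=|\int_s^t\sigma|$. By \eqref{eq:speed}, the right side has absolute value at most $S\sum_\ell m_\ell(s,t)$.

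Let $\bar\sigma=\max(\sigma(s),\sigma(t))$. If $\ell\le2$ or $\ell\ge L-1$, the bounds on \eqref{eq:four} give $m_\ell(s,t)\le K\bar\sigma$, in both orders of $s$ and $t$. Since $L\le5$, only $\ell=3$ can remain. For this layer,
\[
m_3(s,t)\,m_3(t,s)=m_3(s,s)\,m_3(t,t)\le\bar\sigma^2 .
\]
Thus $m_3\le\bar\sigma$ in at least one order. Applying \eqref{eq:basic} in that order gives
\begin{equation}\label{eq:twotime}
\tfrac12\|\beta(t)-\beta(s)\|_\Lambda^2\le|\loss(s)-\loss(t)|+5K\bar\sigma S .
\end{equation}

\paragraph{The limit.}
Let $H$ be a Lipschitz constant of $\loss\circ\gamma$. Fix $s<t$ in $J$ and $0<\epsilon<(t-s)/2$. By averaging, the $i$th solution has $\sigma^2\le H+o(1)$ at some point of $[s,s+\epsilon]$ and at some point of $[t-\epsilon,t]$. Between these points, $S\le\sqrt H(t-s)+o(1)$ by the Cauchy--Schwarz inequality. Apply \eqref{eq:twotime} to them. Letting $i\to\infty$ and then $\epsilon\to0$, we obtain
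\[
\tfrac12\|\gamma(t)-\gamma(s)\|_\Lambda^2\le(1+5K)H(t-s).
\]
This is the claimed H\"older continuity on $J$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:six}}

We first construct an auxiliary gradient flow that follows $\gamma$ in real time. We then approximate it by a network with six layers.

\subsubsection{An auxiliary flow}

Let $\tau=1/N$ and $\gamma_k=\gamma(k\tau)$ for $k=0,\dots,N$. Since $\gamma$ is regular, for large $N$ we have
\begin{equation}\label{eq:pos}
r(\beta)\cdot(\gamma_{k+1}-\gamma_k)>0\qquad\text{for all $\beta$ on the segment }[\gamma_k,\gamma_{k+1}].
\end{equation}
Fix such an $N$; constants below may depend on it. Let $e_0,\dots,e_N$ be the standard basis of $\R^{N+1}$. On the hyperplane $\mathcal H=\{p\in\R^{N+1}:\sum_jp_j=1\}$, define
\[
\beta=\Gamma p=\sum_jp_j\gamma_j .
\]
The entries of $p$ may be negative.

For a large parameter $P$, define positive diagonal matrices $A$ and $B$ by $A_0=B_0=1$ and
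\[
\frac{A_{k+1}}{A_k}=\frac{4\tau P}\pi\,r(\gamma_k)\cdot(\gamma_{k+1}-\gamma_k),\qquad
\frac{B_k}{B_{k+1}}=\frac{4\tau P}\pi\,r(\gamma_{k+1})\cdot(\gamma_{k+1}-\gamma_k).
\]
Thus the entries of $A$ grow by factors of order $P$, and those of $B$ shrink by such factors. Let $a=Ap/|Ap|$ and $b=Bp/|Bp|$. Give $\mathcal H$ the metric
\begin{equation}\label{eq:metric}
P^{-1}\big(|da|^2+|db|^2\big).
\end{equation}
It is positive definite, because $da=0$ forces $dp$ to be parallel to $p$, and hence zero.

Start the gradient flow of $\loss(\Gamma p)$ for this metric at $p=e_0$. We show that it waits for a time close to $\tau$ at each $\gamma_k$ and then jumps to $\gamma_{k+1}$. The waiting resembles the plateaus of softmax parametrisations \citep{mei}.

Test the flow equation against the tangent vector $e_j-p$. Since $\dot a\perp a$ and $\dot b\perp b$, this gives
\[
\frac{A_j}{|Ap|}\dot a_j+\frac{B_j}{|Bp|}\dot b_j=P\,r\cdot(\gamma_j-\beta).
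\]
Set $n_j=(A_j^2/|Ap|^2+B_j^2/|Bp|^2)^{1/2}$ and $w_j=n_jp_j$. The left side equals $n_j^2\dot p_j+n_j\dot n_jp_j$, so
\begin{equation}\label{eq:w}
n_j\dot w_j=P\,r\cdot(\gamma_j-\beta),\qquad w_j^2=a_j^2+b_j^2 .
\end{equation}
The numbers $p_j,a_j,b_j,w_j$ have the same sign. When $p_k\neq0$, we also have
\begin{equation}\label{eq:ratio}
\frac{p_j}{p_k}=\frac{A_k\,a_j}{A_j\,a_k}=\frac{B_k\,b_j}{B_j\,b_k}.
\end{equation}

Fix a small $\zeta>0$. We write $o(1)$ for errors that vanish as $P\to\infty$ with $\zeta$ fixed. We write $x\approx y$ if $\limsup_{P\to\infty}|x-y|$ tends to zero as $\zeta\to0$. We prove by induction that, at a time $\approx k\tau$,
\begin{equation}\label{eq:ind}
\begin{gathered}
a_k\approx1,\qquad w_j\approx0\quad\text{for }j\notin\{k-1,k\},\\
\text{and, if }k\ge1,\quad b_k=\zeta\quad\text{and}\quad w_{k-1}>0 .
\end{gathered}
\end{equation}
For $k=0$ this holds because $a=b=e_0$. In that case, omit the terms with index $k-1$ below. Assume \eqref{eq:ind} for some $k<N$.

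\paragraph{Waiting at $\gamma_k$.}
Consider times at which $a_k,b_k\ge\zeta/2$. By \eqref{eq:ratio}, $p_j/p_k=O(P^{-|j-k|})$. Hence $p_k=1+o(1)$ and $\beta=\gamma_k+o(1)$. For $j>k$, it follows that
\[
n_j=(1+o(1))\,a_kA_j/A_k,\qquad w_j=a_j+o(1),\qquad b_j=o(1).
\]
For $j<k$, the same holds with $(a,A)$ and $(b,B)$ interchanged. Substituting in \eqref{eq:w} gives
\[
\dot w_{k+1}=\frac{\pi}{4\tau a_k}+o(1),\qquad
\dot w_{k-1}=-\frac{\pi}{4\tau b_k}+o(1),
\]
and $\dot w_j=o(1)$ for $|j-k|\ge2$. Since $a$ and $b$ are unit vectors,
\[
a_k^2=1-\sum_{j>k}w_j^2+o(1),\qquad b_k^2=1-\sum_{j<k}w_j^2+o(1).
\]
The limiting equations are Lipschitz in this region. Along any subsequence on which the initial values converge, $(w_{k+1},w_{k-1})$ therefore converges to a solution $(x,y)$ of
\[
\sqrt{R_+^2-x^2}\;\dot x=\frac\pi{4\tau},\qquad \sqrt{R_-^2-y^2}\;\dot y=-\frac\pi{4\tau}.
\]
The two square roots are the limits of $a_k$ and $b_k$. By \eqref{eq:ind}, the constants satisfy $R_\pm\approx1$, and initially $x\approx0$ and $y\approx1$.

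Now use $\int_0^1\sqrt{1-x^2}\,dx=\pi/4$. The second square root starts at $\zeta$, increases, and would return to $\zeta$ only after a time $\approx2\tau$. The first crosses $\zeta$ after a time $\approx\tau$. The flow therefore stays in the region until $a_k=\zeta$, which takes a time $\approx\tau$. At that moment,
\begin{equation}\label{eq:end}
w_{k+1}\approx1,\quad b_k\approx1,\quad b_{k+1}=o(1),\quad w_j\approx0\ \text{ for }j\notin\{k,k+1\}.
\end{equation}

\paragraph{Jumping to $\gamma_{k+1}$.}
Follow the flow from \eqref{eq:end} until one of three events occurs: $b_{k+1}$ reaches $\zeta$, $b_k$ reaches $1/2$, or $w_{k+1}$ falls below its value in \eqref{eq:end}. The constants $c,C>0$ in this paragraph do not depend on $P$ or $\zeta$.

During this stage, $a_{k+1}^2=w_{k+1}^2-b_{k+1}^2\approx1$, so $a_k\approx0$. Both $p_k$ and $p_{k+1}$ are positive. Apply \eqref{eq:ratio} with $a_{k+1}\ge1/2$ for $j>k+1$, and with $b_k\ge1/2$ for $j<k$. Together with $\sum_jp_j=1$, this gives
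\[
|p_j|\le C/P\quad\text{and}\quad n_j\ge cP\qquad\text{for }j\notin\{k,k+1\}.
\]
Hence $\beta$ is within $C/P$ of $[\gamma_k,\gamma_{k+1}]$. By \eqref{eq:w}, $|\dot w_j|\le C$ for these $j$.

Next, $\gamma_{k+1}-\beta=p_k(\gamma_{k+1}-\gamma_k)+O(1/P)$. Also $1/n_{k+1}=p_{k+1}/w_{k+1}$, with $1/2\le w_{k+1}\le\sqrt2$. Equations \eqref{eq:pos} and \eqref{eq:w} give
\[
\dot w_{k+1}\ge cP\,p_kp_{k+1}-C .
\]
By \eqref{eq:ratio}, $Pp_{k+1}/p_k\ge c/a_k$ and $Pp_k/p_{k+1}\ge c/b_{k+1}$. At least one of $p_k,p_{k+1}$ exceeds $1/3$, so
\[
\dot w_{k+1}\ge\frac{c}{\max(a_k,b_{k+1})}-C .
\]
The denominator is $\approx0$, uniformly over the stage. Thus $w_{k+1}$ increases, which rules out the third event. Since $w_{k+1}\le\sqrt2$, the stage has duration $\approx0$. The $w_j$ with $j\notin\{k,k+1\}$ therefore remain $\approx0$. Hence $b_k\approx1$, which rules out the second event. The stage ends with $b_{k+1}=\zeta$, and \eqref{eq:ind} holds for $k+1$.

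\medskip
In both stages $p$ is bounded, so the flow exists up to a time $\approx1$ at which \eqref{eq:ind} holds for $k=N$. Rescale this time to $1$, which only multiplies all learning rates by a constant. For small $\zeta$ and large $P$, we obtain
\[
\sup_{t\in[0,1]}|\beta(t)-\gamma(t)|\le2\tau\max|\dot\gamma| .
\]
It remains to approximate this flow, with $N$ and $P$ now fixed.

\subsubsection{Realisation with six layers}

\paragraph{From the metric to constraints.}
Let $\theta=(M,\tilde M,p)$, with $M,\tilde M\in\R^{N\times(N+1)}$ and $p\in\mathcal H$. Define
\[
\Phi(\theta)=(MAp,\ \tilde MBp)\in\R^{2N}.
\]
Since $Ap$ and $Bp$ are non-zero, $D\Phi$ has full row rank. Consider the gradient flow of $\loss(\Gamma p)$ constrained to $\{\Phi=0\}$, with rate $P$ for the matrices and rate $1/\epsilon$ for $p$. Initialise the rows of $M$ and $\tilde M$ as orthonormal bases of $a^\perp$ and $b^\perp$.

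With Lagrange multipliers $\lambda,\tilde\lambda$, the flow satisfies $\dot M=P\lambda(Ap)^\top$, the analogous equation for $\tilde M$, and
\[
\epsilon\,\dot p\cdot q=(\Gamma^\top r+AM^\top\lambda+B\tilde M^\top\tilde\lambda)\cdot q\qquad\text{for all $q$ tangent to }\mathcal H .
\]
Since $MAp=0$, the matrix $MM^\top=I$ is conserved. Hence $M^\top M=I-aa^\top$. Differentiating $MAp=0$ gives $P|Ap|^2\lambda=-MA\dot p$, and therefore
\[
M^\top\lambda=-\frac{\dot a}{P|Ap|},\qquad\text{and likewise}\qquad \tilde M^\top\tilde\lambda=-\frac{\dot b}{P|Bp|}.
\]
Thus $p$ follows the gradient flow for the metric \eqref{eq:metric} plus $\epsilon|dp|^2$. As $\epsilon\to0$, it converges uniformly to the auxiliary flow. The matrices stay bounded, so the constrained flow exists on the whole time interval. Fix a small $\epsilon$.

\paragraph{Removing the constraints.}
We let fast weights play the part of the multipliers. Consider the unconstrained model
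\begin{equation}\label{eq:model}
\beta=\Gamma p+U\Phi(\theta),\qquad U\in\R^{d\times2N},
\end{equation}
where $U$ is trained at rate $\nu^{-2}$. In the method of \citet{arrow} the multipliers ascend. Here they descend, so the constrained motion will be of saddle type.

Rescale the coordinates of $\theta$ so that its rates are one, and write $f(\theta)=\Gamma p$. Near the constrained trajectory, use the coordinates $(\bar\theta,\Phi)$, where $\bar\theta=\Pi(\theta)$ is the nearest point of $\{\Phi=0\}$. Substitute $\Phi=\nu y$. Gradient flow for \eqref{eq:model} becomes
\[
\dot{\bar\theta}=D\Pi\,V,\qquad \nu\dot y=D\Phi\,V,\qquad \nu\dot U=r\,y^\top ,
\]
where $V=Df^\top r+D\Phi^\top U^\top r$ and $r=r(f(\theta)+\nu Uy)$. This has the form $\dot z=F_\nu(z)/\nu$, with $F_\nu$ smooth at $\nu=0$.

Let $Z=D\Phi\,D\Phi^\top\succ0$ and $m(\bar\theta)=-Z^{-1}D\Phi\,Df^\top r$. By \eqref{eq:pos}, $r\ne0$ near the constrained trajectory. There, the zeros of $F_0$ form the manifold
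\[
\mathcal S=\{y=0,\ U^\top r=m(\bar\theta)\},
\]
of codimension $4N$. Under $F_0$, the point $\bar\theta$ is fixed, and $y$ and $x=U^\top r-m$ satisfy
\[
y'=Zx,\qquad x'=|r|^2y .
\]
The $4N$ eigenvalues are $\pm|r|$ times the square roots of the eigenvalues of $Z$. They are real and non-zero, so Lemma~\ref{lem:fen} applies.

Vectors in the range of $DF_0$ have no $\bar\theta$-component, and the columns of their $U$-component are parallel to $r$. On $\mathcal S$, the $U$-component of $\partial_\nu F_\nu$ vanishes. The reduced equation is therefore
\[
\dot{\bar\theta}=Df^\top r+D\Phi^\top m,\qquad \dot U=\frac{r\,(\dot m-U^\top\dot r)^\top}{|r|^2}.
\]
The first equation is the constrained flow. The second is linear in $U$, so it has a solution on the whole interval, starting from $U=rm^\top/|r|^2$. By Lemma~\ref{lem:fen}(a), there are solutions for \eqref{eq:model} whose predictors $f(\theta)+\nu Uy$ converge uniformly to the constrained predictor.

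\paragraph{Counting layers.}
Write $p=e_0+Oz$, where $z\in\R^N$ and $O$ is an isometry onto the tangent space of $\mathcal H$. The model \eqref{eq:model} is $\beta=W_1^\top\cdots W_6^\top$, with
\begin{align*}
W_6^\top&=(1,z), & W_5^\top&:(1,z)\mapsto(\Gamma p,\ Ap,\ Bp),\\
W_4^\top&=\operatorname{diag}(I,I,\tilde M), & W_3^\top&=\operatorname{diag}(I,M,I),\\
W_2^\top&=I, & W_1^\top&=(I_d\ \ U).
\end{align*}
Only $z$, $\tilde M$, $M$ and $U$ are trained. Each is a rectangular block of its layer and has a single rate. Layers 2 and 5 are untrained. Between layers 3 and 4, $M$ touches only the second group of hidden units and $\tilde M$ only the third.

No hidden unit has trained weights on both sides, so Lemma~\ref{lem:mask} applies. The widths are at most $d+2N+2$, and the total error is $O(1/N)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main} and Corollaries~\ref{cor:count} and~\ref{cor:curves}}

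\paragraph{Sufficiency.}
It is enough to show that regular paths are dense among admissible paths. Stop an admissible path when it first comes within a small $\Lambda$-distance of $\beta^*$. If it is identically $\beta^*$, move it slightly. We can then write
\[
\gamma(t)=\beta^*+R(t)\xi(t),\qquad \|\xi(t)\|_\Lambda=1,
\]
with $R$ positive and non-increasing. Approximate $\xi$ by a smooth curve on the same sphere, and $R$ by a smooth positive function with negative derivative. The resulting path is regular. Propositions~\ref{prop:three} and~\ref{prop:six} now apply.

\paragraph{Necessity.}
By Proposition~\ref{prop:two}, no depth $L\le2$ traces a non-constant path inside a level set of $\loss$. Such paths exist because $d\ge2$.

For $L\le5$, choose $R$ affine and decreasing, with $R>\|\beta^*\|_\Lambda$. Choose a continuous $\xi$ whose values span $\R^d$ and which is not $1/2$-H\"older on any interval. For example, join the vectors of a basis by great-circle arcs, and let the angle on each arc follow a typical Brownian bridge. The path is admissible and has Lipschitz loss. The vectors $r=-R\Lambda\xi$ span $\R^d$, and
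\[
\gamma\cdot r=-R\,(R+\xi^\top\Lambda\beta^*)<0 .
\]
By Proposition~\ref{prop:five}, this path is not reproduced. The reproduced paths form a closed set, so all sufficiently close regular paths also fail to be reproduced.

\paragraph{Corollary~\ref{cor:count}.}
If $g$ falls by $\varepsilon$ over an interval, the squared $\Lambda$-displacement is at least $\varepsilon^2/m$. Summing Proposition~\ref{prop:two} over the descents gives (i).

For (ii), note that
\[
g(\beta^*+x)^2-g(\beta^*-x)^2=4x^\top\bar\Lambda(\beta^*-\bar\beta).
\]
Hence $g$ is non-constant on the connected level set $\{\loss=\loss(\beta^*)+E/2\}$. Let $\varepsilon$ be half its oscillation there. Trace a path in this level set that passes $N$ times from a maximum of $g$ to a minimum.

\paragraph{Corollary~\ref{cor:curves}.}
Necessity follows from the monotonicity of the loss and the triangle inequality. For sufficiency, choose $\Lambda$-orthonormal vectors $\xi_1=(\bar\beta-\beta^*)/D$ and $\xi_2$. Put $x=(R^2+D^2-G^2)/(2D)$. The assumed inequalities give $|x|\le R$. The path
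\[
\gamma=\beta^*+x\,\xi_1+\sqrt{R^2-x^2}\;\xi_2
\]
is admissible, with $\|\gamma-\beta^*\|_\Lambda=R$ and $g(\gamma)=G$. Apply Theorem~\ref{thm:main}. \hfill$\square$

\end{document}
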